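\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\T}{\mathcal{T}}

\title{The cost of a level in the randomized $k$-server problem on widely separated trees of small height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much harder the randomized $k$-server problem becomes when far apart subspaces are joined. For $2\le h=o(\log k)$ and $\mu\ge\ln k$ we construct $\mu$-HSTs of height $h$ with $k+1$ leaves on which every randomized algorithm has competitive ratio at least
$$\ln k+(1-o(1))\,(h-1)\ln\frac{\ln k}{h}.$$
For $\mu\ge k^4$ we prove a matching upper bound on all finite $\mu$-HSTs of height $h$. So for fixed height and $\mu\ge k^4$, each level after the first costs an additive $(1+o(1))\ln\ln k$ in the worst case. In particular, no decomposition theorem can lose only an additive constant, however wide the separation.
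\end{abstract}

\noindent\textbf{Keywords:} $k$-server, online, randomized, lower bound, decomposable spaces.

\section{Introduction}

Paging is one of the few online problems whose randomized competitive ratio is known exactly. It is the special case, for uniform metric spaces, of the $k$-server problem of Manasse, McGeoch and Sleator \cite{MMS}. In that problem $k$ servers stand in a metric space, points are requested one by one, and a server must reach each requested point before the next request is revealed. The cost is the distance travelled. We write $\opt(\varrho)$ for the least cost of serving a sequence $\varrho$ that is known in advance.

\begin{defin}
A randomized online algorithm $A$ is $c$-competitive if $\E[\cost(A(\varrho))]-c\cdot\opt(\varrho)$ is bounded above by a constant independent of $\varrho$. The infimum of the values $c$ achievable with $k$ servers on the space $M$ is denoted by $R_k(M)$.
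\end{defin}

On a uniform space with more than $k$ points, $R_k$ is the harmonic number $H_k=\ln k+O(1)$ \cite{pag,MS}. On every space $R_k\le 2k-1$ \cite{KP}. Bubeck, Coester and Rabani \cite{BCR} found spaces with $R_k=\Omega(\log^2k)$, and a recent preprint \cite{OAI} proves $R_k=O(\log^2k)$ for all spaces. The usual bridge from uniform to general spaces is the following class, due to Bartal \cite{B1}. We normalize it as in \cite{NG}.

\begin{defin}
Let $\mu>1$. Take a finite rooted tree whose leaves all have depth $h$, and number its levels from $0$ (the leaves) to $h$ (the root). Give length $\mu^{j-1}$ to the edges between levels $j$ and $j-1$. The resulting metric space on the leaves is a $\mu$-HST of height $h$.
\end{defin}

An HST arises by repeatedly joining far apart blocks, so one would like to know the cost of a single joining step. Seiden \cite{S} proved a decomposition theorem for a small number of blocks. Nagy-Gy\"orgy \cite{NG} allowed any number of blocks and showed that for $\mu\ge k$ a step multiplies the competitive ratio by $O(\log k)$. This gives the ratio $(c\log k)^h$ for height $h$, and she asked whether the loss at each level is necessary. The multiplicative loss is now known to be avoidable. After \cite{CMP,BBMN}, Bubeck et al.\ \cite{BCLLM} obtained the ratios $O(h\log k)$ and $O(\log^2k)$ on HSTs, and \cite{OAI} contains a fractional allocation theorem on separated trees with the factor $O(\log k)$. These bounds hide constant factors, so they do not tell what a level really costs.

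Lower bounds on HSTs were developed in \cite{KRR,BKRS,BBM,BCR} through what are now called unfair task systems. The two-block formula of Blum, Karloff, Rabani and Saks \cite{BKRS} gains a constant per level over $\ln k$. The many-block formula of Bartal, Bollob\'as and Mendel \cite{BBM} yields $c\ln k$ with a small constant $c$. We know of no earlier lower bound above $\ln k+O(h)$ for height $h$.

We show that for $2\le h=o(\log k)$ and $\mu\ge k^4$ the worst competitive ratio of a $\mu$-HST of height $h$ is
$$\ln k+(1+o(1))\,(h-1)\ln\frac{\ln k}{h}.$$
This range contains all heights $h\ge2$ for which \cite{NG} obtains a sublinear ratio. The main result is the lower bound (Section \ref{slow}). It needs only $k+1$ points and $\mu\ge\ln k$, so it applies to the spaces of \cite{NG}. Its idea is to mix blocks of many different sizes. The upper bound (Section \ref{sup}) comes from a new decomposition theorem. It holds for any finite number of points, but its assumption on $\mu$ is stronger than that of \cite{NG}, and we make no claim about running time.

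\section{Notation}

A finite metric space is \emph{$\mu$-decomposable} if it is the disjoint union of blocks $B_1,\dots,B_t$ of diameter at most $\delta$, and points of different blocks are at distance $\Delta=\mu\delta$. A move between two blocks is a \emph{jump}. In a $\mu$-HST, two leaves whose lowest common ancestor is on level $j$ are at distance $\Delta_j=2(1+\mu+\dots+\mu^{j-1})$. So the subtrees below the root make it $\mu$-decomposable. We put
$$\Delta_0=0,\qquad w_j=\Delta_j-\Delta_{j-1},\qquad \sigma=\frac{\mu}{\mu-1},$$
and note that $\Delta_j\le\sigma w_j$.

The first $i$ requests of $\varrho$ form $\varrho_{\le i}$, and those with indices in an interval $I$ form $\varrho_I$. For $\ell\ge1$, let $\opt_s(\ell,\varrho)$ be the least cost of serving the requests of $\varrho$ that lie in $B_s$ by $\ell$ servers in $B_s$ with freely chosen initial positions. Cutting and concatenating solutions gives
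\begin{equation}\label{concat}
0\le\opt_s(\ell,\varrho\varrho')-\opt_s(\ell,\varrho)-\opt_s(\ell,\varrho')\le\ell\delta .
\end{equation}

Servers may share a point. Every algorithm can be made \emph{lazy} at no extra cost \cite{MMS}: it then moves only when the request is uncovered, and moves a single server to it. With $n-1$ servers on distinct points of an $n$-point space, the uncovered point is the \emph{hole}. Serving a sequence then means moving the hole so that it avoids each request, and the cost is the length of its path. Finally, $x_+=\max\{x,0\}$.

\section{The hard trees}\label{slow}

\subsection{The construction}

Throughout this section $\lambda\ge\lambda_0$, where $\lambda_0$ is a sufficiently large absolute constant. Let
$$L=\ln\lambda,\qquad \theta_0=\frac{\lambda}{L},\qquad J=\left\lfloor\frac{\theta_0^2}{8\lambda}\right\rfloor,\qquad \kappa=\frac{3L^4}{\lambda}<1,$$
and for $1\le i\le J$ let
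$$a_i=\frac1\lambda+\frac{8i}{\theta_0^2},\qquad \theta_i=\frac1{a_i}\in[\lambda/2,\lambda].$$
For each $j\ge1$ and each real $r\ge j\lambda$ we define a tree $\T_j(r)$ of height $j$. The tree $\T_1(r)$ is a root with $\lceil e^r\rceil$ leaves. For $j\ge2$, a \emph{block of deficit $\theta$} means a copy of $\T_{j-1}(r-\theta)$. Below the root of $\T_j(r)$ we attach
\begin{itemize}
\item for each $1\le i\le J$, $\lceil e^{\theta_i}/\lambda^2\rceil$ \emph{small blocks of class $i$}, of deficit $\theta_i$;
\item $\lceil L^4e^{\theta_0}/\lambda\rceil$ \emph{large blocks}, of deficit $\theta_0$;
\item one \emph{spare block}, of deficit $\theta_0$.
\end{itemize}
The sum of $e^{-\theta}$ over all these blocks is at most $2J/\lambda^2+2L^4/\lambda\le\kappa$. By induction,
\begin{equation}\label{size}
\T_j(r)\text{ has at most }2e^r\kappa^{j-1}\text{ leaves.}
\end{equation}

We will show that $\T_j(r)$ forces the ratio $r/\sigma$. A uniform space needs about $e^r$ points to force the ratio $r$, so each level saves a factor $\kappa$. The reason is as follows. The small blocks let the offline hole wait, almost without loss, until any one of the $J$ moments $a_i$. Each large block therefore gets $J$ nearly independent chances to start an unusually quiet period, and fewer large blocks are needed.

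\begin{thm}\label{lower}
Let $\mu>1$, $h\ge2$ and $\lambda=\frac1h\ln\frac k2\ge\lambda_0$. There is a $\mu$-HST $M$ of height $h$ with $k+1$ leaves such that
$$R_k(M)\ge\Bigl(1-\frac1\mu\Bigr)\Bigl(\ln\frac k2+(h-1)\ln\frac{\lambda}{3\ln^4\lambda}\Bigr).$$
\end{thm}

In the next two subsections we define random requests, compute their online cost and bound their optimal cost.

\subsection{The online cost}

Let $\T$ be the tree of any $\mu$-HST with $n\ge2$ leaves, and consider $n-1$ servers. Run a continuous time random walk on the nodes of $\T$, starting at the root. It crosses each edge between levels $j$ and $j-1$ at rate $1/w_j$, in either direction. Whenever it arrives at a leaf, that leaf is requested. (Electrical walks of this kind were used to design online algorithms in \cite{CDRS}.) The \emph{clock} of a node is the time the walk has spent there. Let $\varrho(T)$ consist of the requests made until the clock of the root reaches $T$.

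\begin{lemma}\label{online}
Every online algorithm has expected cost at least $T$ on $\varrho(T)$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is lazy, starts from distinct points and has its random choices fixed. Let $h$ be the height, $x$ the hole and $z$ the position of the walk. Put $\Phi=\Delta_h-\Delta_j$, where $j$ is the level of the lowest common ancestor of $x$ and $z$.

A step of the walk changes $\Phi$ only if it uses the path from the root to $x$. A step down this path adds some $w_j$ and has rate $1/w_j$. A step up subtracts some $w_j$ and has rate $1/w_j$. So the steps give $\Phi$ drift $1$ when $z$ is the root, and drift $0$ at every other $z\ne x$. When the walk reaches $x$, the hole moves at once, and $\Phi$ falls by exactly the cost of this move. Hence
$$\text{cost so far}+\Phi-\text{clock of the root}$$
is a martingale with bounded jumps and bounded jump rates. Stop it when the clock of the root reaches $T$. This time has finite mean, and $\Phi=0$ both then and at the start.
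\end{proof}

Let $F_\T(T)$ be the expected optimal cost of $\varrho(T)$ when the initial hole is chosen freely.

\begin{defin}
The tree $\T$ is \emph{$r$-hard} if $F_\T(T)\le\sigma T/r$ for every $T>0$.
\end{defin}

By Lemma \ref{online} with $T\to\infty$, an $r$-hard tree has $R_{n-1}\ge r/\sigma$. The walk starts afresh when the clock of the root reaches $T$, so $F_\T(T+T')\ge F_\T(T)+F_\T(T')$. Therefore
\begin{equation}\label{fekete}
\T\text{ is $r$-hard as soon as }F_\T(T)\le\sigma T/r+o(T)\text{ for }T\to\infty.
\end{equation}

\subsection{Analyzing the optimal cost}

The walk can be generated as follows. Each ordered pair $(u,v)$ of adjacent nodes gets an independent Poisson process with the rate of that edge. The walk steps from $u$ to $v$ when the clock of $u$ reaches a point of this process.

Consider $\T_j(r)$ with $j\ge2$, and write $w=w_j$. When the clock of the root is $w\tau$, let $wZ_s(\tau)$ be the clock of the root of the block $B_s$. Then $Z_s$ is a compound Poisson process of rate $1$ with exponential jumps of mean $1$. It depends only on the two Poisson processes of the edge above $B_s$. So the $Z_s$ are independent of each other and of the walks inside the blocks. For a block of deficit $\theta$ define its \emph{gain}
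$$G_s(\tau)=r\tau-\frac{Z_s(r^2\tau)}{r-\theta}.$$
From now on, \emph{time $\tau$} means that the clock of the root is $wr^2\tau$. A \emph{schedule} divides time into consecutive intervals, called \emph{stays}, and assigns a block to each. It may depend on the whole of the processes $Z_s$, but on nothing else. The \emph{profit} of a stay $(\tau,\tau']$ in $B_s$ is $G_s(\tau')-G_s(\tau)-1$.

Suppose that every block of deficit $\theta$ is $(r-\theta)$-hard. At the start of a stay the hole moves to the best point of the block, at cost at most $\Delta_j\le\sigma w$, and then it moves optimally inside the block. Given the processes $Z_s$, the expected cost of the stay is at most
\begin{equation}\label{stay}
\sigma w\Bigl(1+\frac{Z_s(r^2\tau')-Z_s(r^2\tau)}{r-\theta}\Bigr)=\sigma w\bigl(r(\tau'-\tau)-\text{profit}\bigr).
\end{equation}
We therefore look for a schedule with nonnegative expected profit. The next lemma uses the exponential change of measure of classical ruin theory.

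\begin{lemma}\label{tails}
Let $r\ge2\lambda$ and $y=1+9/\theta_0$.
\begin{enumerate}
\item[(a)] The gain $G$ of a small block of class $i$ satisfies
$$\Pr[G(a_i)\ge1-8/\theta_0]\ge\lambda^{5/2}e^{-\theta_i}.$$
\item[(b)] With probability at least $\frac14Je^{-\theta_0-9}$, the gain $G$ of a large block satisfies $G(b)-G(a_i)\ge y$ for some $1\le i\le J$ and some $b\in[a_i,3/\theta_0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta\le r/2$ be the deficit. Since $\E e^{-\beta Z_s(\tau)}=e^{-\tau\beta/(1+\beta)}$, we have
\begin{equation}\label{mgf}
\E e^{\alpha G(\tau)}=\exp\Bigl(\tau\,\frac{r\alpha(\alpha-\theta)}{r+\alpha-\theta}\Bigr)\qquad(\alpha\ge0).
\end{equation}
Thus $e^{\theta G(\tau)}$ is a martingale. Let $Q$ be the law with this density on the history up to each time $\tau$. Under $Q$, the process $r\tau-G(\tau)$ is compound Poisson of rate $r(r-\theta)$ with exponential jumps of mean $1/r$. So $G(\tau)$ has $Q$-mean $\theta\tau$ and $Q$-variance $2(1-\theta/r)\tau\in[\tau,2\tau]$.

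(a) Here $\theta=\theta_i=1/a_i$. Under $Q$, the variable $G(a_i)$ has mean $1$ and variance in $[1/\theta,2/\theta]$. Its expected number of jumps is $\nu=r(r-\theta)/\theta\ge\theta$. Split it into $\lceil\nu\rceil$ independent, identically distributed increments. Their standardized third absolute moments are bounded by an absolute constant, so the Berry--Esseen theorem gives a normal approximation with error $O(\theta^{-1/2})$. Hence
$$Q\Bigl[1-\frac{4L}{\theta}\le G(a_i)\le1-\frac{3L}{\theta}\Bigr]\ge\frac{L/6-O(1)}{\sqrt\theta}\ge\lambda^{-1/2}.$$
On this event the original law has density $e^{-\theta G(a_i)}\ge\lambda^3e^{-\theta}$ with respect to $Q$. Since $4L/\theta\le8/\theta_0$, the claim follows.

(b) Here $\theta=\theta_0$. Put $p=e^{-\theta y}=e^{-\theta_0-9}$, and let $A_i$ be the event that $G(b)-G(a_i)\ge y$ for some $b\in[a_i,a_i+2y/\theta]$. This interval ends before $3/\theta_0$.

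The process $G$ has no upward jumps, so it equals $y$ when it first reaches $[y,\infty)$. By optional stopping this passage time has $Q$-mean at most $y/\theta$, so it is at most $2y/\theta$ with $Q$-probability at least $1/2$. Changing the measure back gives $\Pr[A_i]\ge p/2$.

The martingale also gives $\Pr[\sup G\ge v]\le e^{-\theta v}$. Let $i<i'$ and $D=G(a_{i'})-G(a_i)$, and suppose that $A_i$ and $A_{i'}$ both occur. Either the rise required by $A_i$ is completed by time $a_{i'}$, or after $a_{i'}$ the process rises by $\max\{y,y-D\}$. By the independence of increments and (\ref{mgf}),
$$\Pr[A_i\cap A_{i'}]\le p^2+p\,\E\min\{1,e^{\theta D}\}\le p^2+p\,\E e^{\theta D/2}\le p^2+pe^{-2(i'-i)}.$$
The last step uses $\theta^2(a_{i'}-a_i)/4=2(i'-i)$. Bonferroni's inequality now yields
$$\Pr\Bigl[\bigcup_iA_i\Bigr]\ge Jp\Bigl(\frac12-\frac1{e^2-1}-Jp\Bigr)\ge\frac{Jp}4.\qedhere$$
\end{proof}

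\begin{lemma}\label{hard}
For $j\ge1$ and $r\ge j\lambda$, the tree $\T_j(r)$ is $r$-hard.
\end{lemma}
\begin{proof}
Let $j=1$ and $n=\lceil e^r\rceil$. On the clock of the root, the leaves are requested independently at rate $1/2$. Whenever the hole is requested, move it to that other leaf whose next request comes last. A move costs $2$, and the gaps between moves are independent with mean $2H_{n-1}\ge2\ln n\ge2r$. The renewal theorem and (\ref{fekete}) settle this case.

Let $j\ge2$. As $r-\theta\ge(j-1)\lambda$ for every deficit $\theta$, the induction hypothesis applies to all blocks, and (\ref{stay}) holds. We build a schedule in phases, and describe the first one.

Call the index $i$ \emph{ready} if some small block of class $i$ has $G_s(a_i)\ge1-8/\theta_0$. The phase \emph{succeeds} at the first time $b\le3/\theta_0$ at which some large block has $G_s(b)-G_s(a_i)\ge y$ for a ready index $i$ with $a_i\le b$. In this case we spend $(0,a_i]$ in the small block and $(a_i,b]$ in the large one. The total profit is at least
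$$(1-8/\theta_0)+(1+9/\theta_0)-2=1/\theta_0.$$
Otherwise the phase \emph{fails} and ends at $b=3/\theta_0$, and we spend all of it in the spare block. Failure is independent of that block, whose gain has mean $-r\theta_0\tau/(r-\theta_0)\ge-2\theta_0\tau$. So the expected profit given failure is at least $-7$.

By Lemma \ref{tails} and the independence of the blocks, the probability of failure is
$$q\le Je^{-\sqrt\lambda}+\exp\Bigl(-\frac{L^4J}{4e^9\lambda}\Bigr)\le\lambda^{-2},$$
because $J\ge\lambda/(16L^2)$. Hence the expected profit of the phase is at least $(1-q)/\theta_0-7q>0$.

The end $b$ of the phase is a stopping time with values in $[1/\lambda,3/\theta_0]$. Repeating the rule on the increments after $b$ therefore gives independent, identically distributed phases. By Wald's identity, the phases needed to cover $(0,\tau]$ have nonnegative expected total profit. By (\ref{stay}),
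$$F_{\T_j(r)}(wr^2\tau)\le\sigma wr(\tau+3/\theta_0),$$
and (\ref{fekete}) completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Let $r=\ln(k/2)+(h-1)\ln(1/\kappa)\ge h\lambda$. The tree $\T_h(r)$ is $r$-hard by Lemma \ref{hard}, and has at most $k$ leaves by (\ref{size}). Attach further leaves to a node of level $1$ until there are $k+1$. In the Poisson description of the walk, this does not change the requests of $\varrho(T)$ to the old leaves, and the offline hole need not use the new ones. So the new tree is still $r$-hard, and $R_k\ge r/\sigma$.
\end{proof}

\section{Algorithm Y}\label{sup}

We now show that the bound of Theorem \ref{lower} is asymptotically tight for large $\mu$, even if more points are allowed. Fix $k\ge2$ and a $\mu$-decomposable space with $\mu\ge k^3$. Scale it so that $\Delta=1$ and $\delta=1/\mu$, and put $\eta=2k^3\delta\le2$. Let $f\ge1$ be a nondecreasing function, and assume that for $1\le\ell\le k$ every block has an $f(\ell)$-competitive algorithm with $\ell$ servers.

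Like Algorithm X of \cite{NG}, our algorithm decides how many servers each block gets, and restarts the algorithm of a block when this number changes. It is fractional at first. Its coordinates are those of \cite{BBMN,BCLLM}, and their nearly exponential growth follows the primal-dual method for paging \cite{BBN}.

\subsection{Auxiliary results}

We begin with a standard observation on additive constants.

\begin{lemma}\label{restart}
From any configuration of $\ell\le k$ servers in $B_s$, some online algorithm serves every sequence $\varrho$ in $B_s$ at expected cost at most $f(\ell)(\opt_s(\ell,\varrho)+\eta)$.
\end{lemma}
\begin{proof}
Let $A$ be $f(\ell)$-competitive. Choose $\varrho^0$ for which $\E[\cost(A(\varrho^0))]-f(\ell)\opt_s(\ell,\varrho^0)$ is within $\delta$ of its supremum, which is finite. Simulate $A$ on $\varrho^0$, move to its configuration at cost at most $k\delta$, and follow it on $\varrho$. By (\ref{concat}), the last part has expected cost at most $f(\ell)(\opt_s(\ell,\varrho)+k\delta)+\delta$. Finally $3k\delta\le\eta$.
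\end{proof}

Next we replace the optimal costs inside the blocks by simple charges. Let $s_i$ be the index of the block containing the $i$th request.

\begin{lemma}\label{charges}
One can compute online numbers $e_i\ge0$ and $d_{i,n}\ge0$ such that the functions
$$c_i(\ell)=e_i+\sum_{n=2}^kd_{i,n}(n-\ell)_+$$
satisfy, for every interval $I$, every $s$ and $1\le\ell\le k$,
$$\Bigl|\sum_{i\in I:\,s_i=s}c_i(\ell)-\opt_s(\ell,\varrho_I)\Bigr|\le\eta.$$
In particular $\sum_nd_{i,n}\le\eta$ for each $i$.
\end{lemma}
\begin{proof}
Serving $N$ requests by $\ell$ servers with a free start amounts to choosing a matching of size $(N-\ell)_+$ in the bipartite graph that joins each request to the later ones (cf.\ \cite{CKPV}). The least weight of such a matching is a convex nondecreasing function of its size. So $c(\ell)=\opt_s(\ell,\varrho)$ is convex and nonincreasing. With the convention $c(k+1)=c(k)$, put
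$$b_{s,n}(\varrho)=c(n-1)-2c(n)+c(n+1)\ge0\qquad(2\le n\le k).$$
Then $c(\ell)=c(k)+\sum_nb_{s,n}(\varrho)(n-\ell)_+$.

By (\ref{concat}), $b_{s,n}(\varrho\varrho')\ge b_{s,n}(\varrho)+b_{s,n}(\varrho')-2k\delta$. So the running maximum $\max_{i'\le i}b_{s,n}(\varrho_{\le i'})$ exceeds $b_{s,n}(\varrho_{\le i})$ by at most $2k\delta$. For $s=s_i$, let $d_{i,n}$ be the increase of this maximum at request $i$, and let $e_i$ be the increase of $\opt_s(k,\varrho_{\le i})$. On a prefix, the charges of $B_s$ then exceed $\opt_s(\ell,\cdot)$ by an amount in $[0,k^3\delta]$. Subtracting two prefixes and applying (\ref{concat}) proves the estimate. For the last claim take $I=\{i\}$ and $\ell=1$.
\end{proof}

The usual online rounding for paging \cite{BBK} loses a factor $2$, which we cannot afford. The following one loses almost nothing on small coordinates. Put
$$W(x)=\int_0^x\Bigl(1+8\ln\frac1{1-y}\Bigr)dy\qquad(0\le x\le1),$$
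so that $W'\ge1$ and $W(1)=9$.

\begin{lemma}\label{round}
Let a fixed sequence $x^0,x^1,\ldots\in[0,1]^N$ be revealed one vector at a time. Suppose that $x^0$ is integral and that all the vectors have the same sum. One can choose online random sets $S_i\subseteq\{1,\dots,N\}$ of that size, with $\Pr[p\in S_i]=x^i_p$ and
$$\sum_i\E|S_i\setminus S_{i-1}|\le\sum_i\sum_p\bigl(W(x^i_p)-W(x^{i-1}_p)\bigr)_++N.$$
\end{lemma}
\begin{proof}
Let $\Ent$ denote Shannon entropy with natural logarithms. The potential $D=\sum_px_p\ln(1/x_p)-\Ent(S)$ starts at $0$ and is always at least $-N$. Each update is a sequence of transfers from decreasing to increasing coordinates. So it suffices to change $(x_p,x_q)$ from $(u,v)$ to $(u-\varepsilon,v+\varepsilon)$ in such a way that the expected number of exchanges plus the increase of $D$ is at most $W(v+\varepsilon)-W(v)$.

The \emph{type} of $S$ is $11$, $10$, $01$ or $00$, recording whether it contains $p$ and $q$. Its \emph{rest} is $S\setminus\{p,q\}$. If type $11$ has probability $c$, the four types have probabilities
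\begin{equation}\label{table}
c,\qquad u-c,\qquad v-c,\qquad 1-u-v+c.
\end{equation}
We use two operations. Each acts on a portion of a type chosen independently of the rest.

\emph{Shifting} replaces $p$ by $q$ in a portion of type $10$. By concavity it does not decrease $\Ent(\text{rest}\mid\text{type})$.

\emph{Splitting} acts on portions of equal probability $\gamma$ of types $11$ and $00$. Let $R$ and $R'$ be independent samples of their rests, so that $|R'|=|R|+2$, and let $z$ be uniform in $R'\setminus R$. We replace
$$R\cup\{p,q\}\ \text{ by }\ R\cup\{p,z\},\qquad R'\ \text{ by }\ (R'\setminus\{z\})\cup\{q\}.$$
(The actual set plays one of these roles and samples the other.) This keeps all marginals, lowers $c$ by $\gamma$ and takes $2\gamma$ exchanges in expectation.

Consider the random map $(R,R')\mapsto(A,A')=(R\cup\{z\},R'\setminus\{z\})$. A pair with $|A\setminus A'|=n$ has at most $n$ preimages, and each leads to it with probability $1/(n+1)$. A stochastic matrix with column sums at most $1$ does not decrease entropy, by the concavity of $x\ln(1/x)$. Hence
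$$\Ent(A)+\Ent(A')\ge\Ent(A,A')\ge\Ent(R)+\Ent(R').$$
By concavity again, splitting does not decrease $\Ent(\text{rest}\mid\text{type})$ either.

Let $\chi(u,v,c)$ be $u\ln(1/u)+v\ln(1/v)$ minus the entropy of (\ref{table}). Take any $c'\le c$ for which (\ref{table}) is nonnegative at $(u-\varepsilon,v+\varepsilon,c')$. We can split with $\gamma=c-c'$ and then shift probability $\varepsilon$. The exchanges plus the increase of $D$ are then at most $\varepsilon$ plus the increase of $\chi-2c$.

It remains to choose $c'$. We have
$$\partial_c\chi=\ln\frac{c(1-u-v+c)}{(u-c)(v-c)},\qquad(\partial_v-\partial_u)\chi=\ln\frac u{u-c}-\ln\frac v{v-c}.$$
Let $c^*=8uv/(1+7v)$, which lies in $[uv,u]$.
\begin{itemize}
\item If $c\ge c^*$ and the entries of (\ref{table}) are positive, then $\frac c{u-c}\ge\frac{8v}{1-v}$ and $\frac{v-c}{1-u-v+c}\le\frac v{1-v}$. So $\partial_c\chi\ge\ln8>2$.
\item If $c\le c^*$, $u>0$ and $v<1$, then $\frac u{u-c}\le\frac{1+7v}{1-v}\le(1-v)^{-8}$.
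\end{itemize}
First lower $c$ to $c^*$ if it is larger. Then move $(u,v)$ along the segment to its target, lowering $c$ only as far as is needed to keep $c\le c^*$. Let $c'$ be the final value. The entries of (\ref{table}) stay nonnegative, since $u+v$ is constant, $v$ increases and $(u+v-1)_+\le c^*\le u$. The path is piecewise smooth. By the two estimates, lowering $c$ never raises $\chi-2c$, and the motion of $(u,v)$ raises it by at most $8\ln\frac1{1-v}\,dv$. Integrating and adding $\varepsilon$ gives $W(v+\varepsilon)-W(v)$.
\end{proof}

\subsection{The algorithm}

For $1\le j\le k$ let
$$u_j=\ln\frac kj,\quad g_j=u_j+\ln(1+u_j),\quad\varepsilon_j=e^{-g_j},\quad\beta_j=\int_0^1\frac{W'(y)}{y+\varepsilon_j}\,dy.$$
Let $\varphi_j:[0,1]\to[0,1]$ be the quantile function of the probability density $W'(y)/(\beta_j(y+\varepsilon_j))$. It increases from $0$ to $1$, and
\begin{equation}\label{ode}
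\frac{d}{da}W(\varphi_j(a))=\beta_j(\varphi_j(a)+\varepsilon_j).
\end{equation}
As $j$ grows, $\varepsilon_j$ increases and $\beta_j$ decreases. The ratio of the $(j+1)$st density to the $j$th is increasing in $y$, so $\varphi_j\le\varphi_{j+1}$. Also $\beta_j\le\ln(1+1/\varepsilon_j)+8\pi^2/6\le g_j+14$. For $j\le n$ we have $g_j\le g_n+2\ln(n/j)$, and $\sum_{j\le n}\ln(n/j)\le n$. Therefore
\begin{equation}\label{beta}
\beta_j\varepsilon_j\le\frac{2u_j+14}{1+u_j}\cdot\frac jk\le\frac{14j}{k},\qquad\frac1n\sum_{j\le n}\beta_j\le g_n+16.
\end{equation}

Each block $B_s$ has $k$ \emph{slots} $(s,1),\dots,(s,k)$. A slot has an \emph{age} $a_{s,j}\in[0,1]$ and is \emph{live} if its age is below $1$. It will be empty with probability $x_{s,j}=\varphi_j(a_{s,j})$. Put $z_s=\sum_j(1-x_{s,j})$ and $z=\sum_sz_s$. If $B_s$ starts with $\ell$ servers, its first $\ell$ slots start with age $0$ and the others with age $1$. Algorithm Y serves the $i$th request, in the block $B_s$, as follows.

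\begin{quote}
\emph{Hits.} A hit of width $n$ and duration $d$ lowers the ages of the slots $(s,1),\dots,(s,n)$ at unit speed for time $d$, each age stopping at $0$. For $n=2,\dots,k$ make a hit of width $n$ and duration $d_{i,n}$. Then make a hit of width $1$ and duration $1$.

\emph{Ageing.} While $z>k$, let $m$ be the current number of live slots minus $k$. In each block select the $m$ live slots of highest index, or all live slots if there are fewer. Raise the ages of the selected slots at unit speed, except that of $(s,1)$.

\emph{Serving.} Give the vector $x$ to Lemma \ref{round}, which returns the set $S_i$ of empty slots. With at most $|S_i\setminus S_{i-1}|$ jumps, give every block as many servers as it has nonempty slots. Each block with a server runs the algorithm of Lemma \ref{restart}, restarted with fresh randomness whenever its number of servers changes.
\end{quote}

Hits lower an initial segment of the slots of a block, and ageing raises a final segment of its live slots. So $a_{s,j}$, and hence $x_{s,j}$, is always nondecreasing in $j$. While $z>k$ there are more than $k$ live slots, so $m\ge1$ and some age is rising. Thus ageing terminates, with $z=k$. The hits of one request affect one block, so $z\le2k$ at all times. Finally $x_{s,1}=0$ in the serving step, so $B_s$ has a server.

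\begin{thm}\label{upper}
Under the assumptions made at the start of this section, Algorithm Y is $c$-competitive with
$$c=\max_{1\le n\le k}\Bigl\{f(n)+\ln\frac kn+\ln\Bigl(1+\ln\frac kn\Bigr)\Bigr\}+C_0\Bigl(1+\frac{k^3f(k)\ln k}{\mu}\Bigr),$$
where $C_0\ge1$ is an absolute constant.
\end{thm}

We compare both the online and the optimal cost with two quantities: $K=\sum_ie_i$, and the integral $\Lambda$ of $m$ over all ageing time. The sign $\preceq$ denotes an inequality up to an additive constant independent of $\varrho$.

\subsection{Upper bound}

For the requested block put $X_n=\sum_{j\le n}x_{s,j}$. Let $U_n$ be the integral of $X_n$ over all hits of width $n$. Let $V_i$ be the decrease of $\sum_{s,j}W(x_{s,j})$ during the hits of request $i$, and let $V=\sum_iV_i$.

\begin{lemma}\label{move}
We have $\sum_nU_n\preceq\Lambda$ and $V\preceq\sum_ng_nU_n+100\Lambda$.
\end{lemma}
\begin{proof}
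During ageing, the sum of $x_{s,j}$ over the live slots is $m+k-z\le m$. So the bounded quantity $\sum_{s,j}\int_0^{a_{s,j}}\varphi_j$ rises at rate at most $m$ during ageing. During a hit of width $n$ it falls at rate $X_n$. This proves the first claim.

Split $V$ according to the two terms of (\ref{ode}). Since $\beta_j$ decreases and $x_{s,j}$ increases with $j$, Chebyshev's sum inequality and (\ref{beta}) give $\sum_{j\le n}\beta_jx_{s,j}\le(g_n+16)X_n$. So the first part is at most $\sum_n(g_n+16)U_n$.

The second part is the total decrease of the bounded quantity $\sum_{s,j}\beta_j\varepsilon_ja_{s,j}$, and we bound its total increase instead. By (\ref{beta}) the rate of increase is at most $14\sum j/k$, summed over the rising slots. A rising slot with $x_{s,j}\ge1/2$ has $j/k\le2x_{s,j}$, so these slots contribute at most $2m$ to the sum. A rising slot with $x_{s,j}<1/2$ has $j\le2z_s$ by monotonicity. Each block has at most $m$ of them, so they contribute at most $2mz/k\le4m$. Hence the total increase is at most $84\Lambda$. Together with the first claim, this proves the second.
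\end{proof}

\begin{lemma}\label{alg}
Let $\Gamma=\max_n\{f(n)+g_n\}$. Then
$$\E[\cost(Y(\varrho))]\preceq\bigl(\Gamma+100+O(\eta f(k)\ln k)\bigr)(K+\Lambda).$$
\end{lemma}
\begin{proof}
Let $N$ be the number of jumps. Since $W$ is bounded, Lemma \ref{round} gives $\E N\preceq V$. For each block, cut the sequence into maximal intervals in which its number of servers is constant. There are at most $t+2N$ intervals in all. Let $\ell_i$ be the number of servers in the requested block when request $i$ is served. Condition on the sets $S_i$, and apply Lemmas \ref{restart} and \ref{charges} to each interval in which the block has a server. We get
$$\E[\cost(Y(\varrho))]\preceq\sum_i\E[f(\ell_i)c_i(\ell_i)]+(1+4\eta f(k))V.$$

At least $(n-\ell_i)_+$ of the first $n$ slots of the requested block are empty. As $f$ is nondecreasing, $\E[f(\ell_i)(n-\ell_i)_+]\le f(n)X_n$, where $X_n$ is taken after ageing. Ageing adds to $\sum x_{s,j}$ exactly what the hits removed, which is at most $V_i$ because $W'\ge1$. So this value of $X_n$ exceeds its value at any moment of the hits by at most $V_i$. Since $\sum_nd_{i,n}\le\eta$,
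$$\sum_i\E[f(\ell_i)c_i(\ell_i)]\le f(k)K+\sum_nf(n)U_n+\eta f(k)V.$$
Now apply Lemma \ref{move}, which also gives $V\preceq O(\ln k)\Lambda$, and use $f(k)\le\Gamma$.
\end{proof}

\subsection{Analyzing the optimal cost}

\begin{lemma}\label{optimal}
$K+\Lambda\preceq(1+2\eta)\,\opt(\varrho)$.
\end{lemma}
\begin{proof}
Fix a lazy optimal solution, and let it serve each request before Algorithm Y does. Let $N^*$ be its number of jumps and $\ell_s^*$ its current number of servers in $B_s$. Call the slot $(s,j)$ \emph{vacant} if $j>\ell^*_s$. Let $\Psi\in[0,tk]$ be the sum of $1-a_{s,j}$ over the vacant slots.

A jump of the optimal solution raises $\Psi$ by at most $1$. A hit of width $n$ and duration $d$ raises it by at most $d(n-\ell_s^*)_+$. This is $0$ for $n=1$, since the requested block has $\ell^*_s\ge1$.

During ageing, at most $k$ of the $m+k$ live slots are not vacant, so at least $m$ are vacant. In each block the vacant live slots are the live slots of highest index. If some block has at least $m$ of them, then $m$ of them are selected. Otherwise all vacant live slots are selected. The exempt slot $(s,1)$ is not vacant. So in both cases $\Psi$ falls at rate at least $m$. Summing the changes of $\Psi$ and adding $K$ gives
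$$K+\Lambda\preceq N^*+\sum_ic_i(\ell^*_{s_i}).$$

For each block, cut the sequence into maximal intervals in which $\ell^*_s$ is constant. There are at most $t+2N^*$ of them, and those with $\ell^*_s=0$ contain no request in $B_s$. By Lemma \ref{charges}, the last sum is at most $\opt(\varrho)-N^*+\eta(t+2N^*)$. Since $N^*\le\opt(\varrho)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
By Lemmas \ref{alg} and \ref{optimal}, Algorithm Y has ratio at most
$$(1+2\eta)\bigl(\Gamma+100+O(\eta f(k)\ln k)\bigr).$$
Here $\eta=2k^3/\mu\le2$ and $\Gamma+100=O(f(k)\ln k)$, so this is $\Gamma+O(1+\eta f(k)\ln k)$.
\end{proof}

\subsection{Corollaries}

\begin{cor}\label{hst}
If $2\le h\le\ln k$ and $\mu\ge k^4$, then every $\mu$-HST $M$ of height $h$ satisfies
$$R_k(M)\le\ln k+(h-1)\ln\frac{\ln k}h+O(h).$$
\end{cor}
\begin{proof}
By \cite{KP} we may assume that $k$ is large. Put $C=2C_0$ and
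$$f_j(\ell)=\ln\ell+(j-1)\ln\Bigl(1+\frac{\ln\ell}{j-1}\Bigr)+Cj,$$
where the middle term is $0$ for $j=1$. We show by induction on $j\le h$ that every $\mu$-HST of height $j$ has an $f_j(\ell)$-competitive algorithm with $\ell$ servers, for each $\ell\le k$. This is trivial for $\ell=1$. For $j=1$ it follows from the $H_\ell$-competitive paging algorithm of \cite{MS}.

For height $j+1$, apply Theorem \ref{upper} with $\ell$ servers and $f=f_j$. Since $f_j(\ell)\le(C+2)\ln k$, the error term is at most $C_0(1+(C+2)(\ln k)^2/k)\le C$. For $n\le\ell$, concavity of the logarithm gives
$$(j-1)\ln\Bigl(1+\frac{\ln n}{j-1}\Bigr)+\ln\Bigl(1+\ln\frac\ell n\Bigr)\le j\ln\Bigl(1+\frac{\ln\ell}j\Bigr).$$
So the ratio is at most $f_{j+1}(\ell)$. Finally $1+\frac{\ln k}{h-1}\le\frac{3\ln k}h$.
\end{proof}

The second bracket in Theorem \ref{lower} is at most $2\ln k$, so for $\mu\ge\ln k$ the factor $1-1/\mu$ costs only $O(1)$. Combining the two bounds gives the result stated in the introduction.

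\begin{cor}
Let $k\to\infty$, $2\le h=o(\log k)$ and $\mu\ge k^4$. The supremum of $R_k(M)$ over the $\mu$-HSTs $M$ of height $h$ is
$$\ln k+(1+o(1))\,(h-1)\ln\frac{\ln k}h.$$
The lower bound holds already with $k+1$ points and $\mu\ge\ln k$.
\end{cor}

The case $h=2$ shows how far the decomposition theorem of \cite{NG} can be improved.

\begin{cor}
For every $\mu\ge\ln k$ there is a $\mu$-decomposable space $M$ whose blocks have $H_\ell$-competitive algorithms for every number $\ell$ of servers, while $R_k(M)\ge H_k+(1-o(1))\ln\ln k$ as $k\to\infty$.
\end{cor}

\section{Further questions}

For large $\lambda\approx(\ln k)/h$, our two bounds differ by $O(\ln\ln\lambda)$ per level. It would be interesting to close this gap, starting with height two: is the worst ratio there $\ln k+\ln\ln k+O(1)$?

The assumption $\mu\ge k^4$ serves only to pay for restarts and for the errors in Lemma \ref{charges}. We do not know whether Corollary \ref{hst} holds for $\mu\ge k$, or even for constant $\mu$. Finally, when $h$ is of order $\log k$, the levels together can contribute as much as the main term, and our bounds do not determine the leading constant.

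\end{document}
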